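# SHARP ERROR ESTIMATES FOR PLANAR BOUNDARY CONTROL PROBLEMS WITH MEASURABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract** The boundary control of a box-constrained linear-quadratic elliptic problem is approximated by step functions or by continuous piecewise linear functions, while the state equation is kept exact. For planar Lipschitz domains and bounded measurable coefficients, the $L^1$-error is $O(\sigma|\log\sigma|)$ on every mesh of size $\sigma$. The same order holds in $L^2$ after inserting $O(1/\sigma)$ nodes that do not depend on the targets or the bounds. The logarithm is absent for a Neumann condition with distributed observation. In general, no mesh with $O(1/\sigma)$ nodes avoids it. The $L^2$-estimate fails on equidistant meshes, and the $L^1$-estimate fails in three dimensions.

**Keywords:** Boundary control, measurable coefficients, elliptic measure, error estimate

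## Introduction

We study the discretization of the control in the problem

$$(P)\qquad \min\ \lambda_\Omega\|y-y_\Omega\|^2_{L^2(\Omega)}+\lambda_\Gamma\|y-y_\Gamma\|^2_{L^2(\Gamma)}+\lambda\|u\|^2_{L^2(\Gamma)}$$

subject to $u_a\le u\le u_b$ and

$$-\operatorname{div}(a\nabla y)+a_0y=0\ \text{ in }\Omega,\qquad \nu\cdot a\nabla y+\beta y=bu\ \text{ on }\Gamma .$$

The data are real numbers $u_a\le u_b$, $\lambda>0$, $\lambda_\Omega,\lambda_\Gamma\ge0$, and functions $b\in C^{0,1}(\Gamma)$, $y_\Omega\in L^2(\Omega)$, $y_\Gamma\in L^2(\Gamma)$. The following assumptions hold throughout Sections 1 and 2.

**(A1)** *$\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain with boundary $\Gamma$. The matrix $a\in L^\infty(\Omega;\mathbb R^{2\times2})$, which need not be symmetric, satisfies $\xi\cdot a\xi\ge\alpha_0|\xi|^2$ with $\alpha_0>0$.*

**(A2)** *$a_0\in L^\infty(\Omega)$ and $\beta\in L^\infty(\Gamma)$ are nonnegative and do not both vanish almost everywhere.*

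Casas and Tröltzsch, 2003, Theorems 1.3, 2.1 and 2.2, obtained the order $\sigma$ in $L^2(\Gamma)$ on meshes of size $\sigma$. They need Lipschitz coefficients and a $C^{1,1}$-boundary, or else the Laplace operator. For measurable coefficients they note the order $\sigma^{1/2}$.

Later work covers semilinear equations (Casas et al., 2005) and bilinear control in Lipschitz domains (Winkler, 2019). The order $3/2$ is known under a condition on the active set (Rösch, 2006; Casas and Mateos, 2008). Orders close to two are reached by postprocessing or in the absence of bounds (Apel et al., 2015; Pfefferer and Vexler, 2024). All these results need an adjoint state whose trace is at least in $H^1(\Gamma)$, which is false in general under (A1). In that generality, the best order known to us is $\sigma^{1/2+\varepsilon}$, with the small $\varepsilon>0$ supplied by the $W^{1,q}$-theory of Gröger, 1989.

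We show that (A1) and (A2) alone give first order, up to a logarithm. Put

$$\theta=\tfrac12,\ \ \ell_\sigma=1\quad\text{if }\beta=0\text{ and }\lambda_\Gamma=0,\qquad\qquad \theta=0,\ \ \ell_\sigma=1+|\log\sigma|\quad\text{otherwise.}$$

For both step functions and piecewise linear controls, the $L^1$-error is $O(\sigma\ell_\sigma)$ on every mesh (Theorem 2.1). Our main result, Theorem 2.2, is

$$\|\bar u-\bar u_\sigma\|_{L^2(\Gamma)}\le c\,\sigma\ell_\sigma$$

after an a priori refinement with $O(1/\sigma)$ additional nodes. For bounded targets it holds in $L^\infty(\Gamma)$ too. The refinement is determined by a single Green's function, and nothing is assumed about the active set. Section 3 shows that the refinement and the logarithm are both needed in general, and that the $L^1$-estimate is special to the plane. We do not improve the higher orders known for regular data.

The proof uses conjugate functions to turn Neumann conditions into Dirichlet conditions, as in Kenig and Rule, 2009. The boundary Harnack principle then bounds the oscillation of the adjoint state in terms of an elliptic measure. This measure can be singular with respect to arc length (Caffarelli, Fabes and Kenig, 1981), but its additivity is enough to sum the local errors.

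Below, $\|\cdot\|_q$ is the norm of $L^q(\Gamma)$ and $(\cdot,\cdot)$ is the inner product of $L^2(\Gamma)$. Positive constants $c$ may depend on the data, but not on the mesh.

## 1. Reduction to the oscillation of the adjoint state

### 1.1. Optimality conditions

Let $f\in L^2(\Omega)$, $g\in L^2(\Gamma)$, and let $p\in H^1(\Omega)$ satisfy

$$\int_\Omega a^T\nabla p\cdot\nabla\varphi=\int_\Omega f\varphi+\int_\Gamma g\varphi\qquad\forall\varphi\in H^1(\Omega).\tag{1.1}$$

By Nittka, 2011, Prop. 3.6, $p$ is continuous on $\bar\Omega$ and

$$\|p\|_{C(\bar\Omega)}\le c\,\big(\|p\|_{L^2(\Omega)}+\|f\|_{L^2(\Omega)}+\|g\|_2\big).\tag{1.2}$$

The same holds with $a$ in place of $a^T$.

By (A2), the state equation is coercive. We write $y(u)$ for its solution. The adjoint state $p=p(u)$ is the unique solution of (1.1) with

$$f=\lambda_\Omega(y(u)-y_\Omega)-a_0p,\qquad g=\lambda_\Gamma(y(u)-y_\Gamma)-\beta p.\tag{1.3}$$

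Coercivity and (1.2) show that the solution operator of the adjoint boundary value problem is bounded from $L^2(\Omega)\times L^2(\Gamma)$ to $C(\bar\Omega)$. By duality,

$$\|y(u)\|_{L^2(\Omega)}+\|y(u)\|_2\le c\|u\|_1.\tag{1.4}$$

Set $w(u)=-\lambda^{-1}b\,p(u)|_\Gamma$. Then $w(u)=w(0)-Ku$ with a linear operator $K$, and $\lambda(Ku,u)=\lambda_\Omega\|y(u)\|_{L^2(\Omega)}^2+\lambda_\Gamma\|y(u)\|_2^2$. Hence

$$(Ku,u)\ge0,\qquad \|Ku\|_\infty\le c\|u\|_1.\tag{1.5}$$

The reduced objective is strongly convex with gradient $2\lambda(u-w(u))$. So $(P)$ has a unique optimal control $\bar u$, characterized by

$$\bar u=\operatorname{Proj}\bar w,\qquad \bar w=w(\bar u),\tag{1.6}$$

where $\operatorname{Proj}$ is the pointwise projection onto $[u_a,u_b]$. We write $\bar p=p(\bar u)$.

### 1.2. Step functions and piecewise linear controls

A *mesh* $\mathcal T$ is a finite family of closed arcs $I$ with disjoint interiors that cover $\Gamma$, with at least three arcs on each component. Its size $\sigma$ is the largest of the lengths $|I|$. The ratios of these lengths are not restricted.

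The set $U^{ad}_\sigma$ consists either of all admissible controls that are constant on each arc, or of all continuous admissible controls that are affine in arc length on each arc. All results apply to both choices.

Let $\bar u_\sigma$ be the optimal control in $U_\sigma^{ad}$, and let $R_\sigma$ be the $L^2$-projection onto this convex set. The discrete optimality condition is

$$\bar u_\sigma=R_\sigma w_\sigma,\qquad w_\sigma=w(\bar u_\sigma).$$

For $w\in C(\Gamma)$, let $O_\sigma w$ be the step function with value $\operatorname{osc}_Iw=\max_Iw-\min_Iw$ on $I$.

The next lemma rests on the diagonal dominance of the mass matrix. This device is classical without constraints (Ciesielski, 1963). For maximum norm estimates with constraints, see also Meyer and Rösch, 2005.

**Lemma 1.1** *For all $w\in C(\Gamma)$ and $1\le q\le\infty$,*

$$\|R_\sigma w-\operatorname{Proj}w\|_q\le5\,\|O_\sigma w\|_q.$$

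*Proof:* For step functions, $R_\sigma w$ equals the projected mean value of $w$ on each arc, and the claim is immediate.

In the piecewise linear case, number the arcs $I_i=[x_{i-1},x_i]$ cyclically on each component. Put $h_i=|I_i|$, $o_i=\operatorname{osc}_{I_i}w$ and $\mu_i=h_i/(h_i+h_{i+1})$. Let $v_i=(R_\sigma w)(x_i)$, and let $\hat w_i$ be the mean of $w$ weighted by the hat function at $x_i$. Minimality with respect to the single value $v_i$ gives

$$v_i=\operatorname{Proj}\big(\tfrac32\hat w_i-\tfrac12(\mu_iv_{i-1}+(1-\mu_i)v_{i+1})\big).$$

The numbers $u_i=\operatorname{Proj}w(x_i)$ satisfy $u_i=\operatorname{Proj}(\frac32w(x_i)-\frac12u_i)$ and $|u_i-u_{i-1}|\le o_i$. Moreover, $|\hat w_i-w(x_i)|\le\mu_io_i+(1-\mu_i)o_{i+1}$. For $d_i=|v_i-u_i|$ we therefore obtain

$$d_i\le2\big(\mu_io_i+(1-\mu_i)o_{i+1}\big)+\tfrac12\big(\mu_id_{i-1}+(1-\mu_i)d_{i+1}\big).$$

We use the norm $|d|_q=(\sum_i\frac12(h_i+h_{i+1})d_i^q)^{1/q}$, or the maximum if $q=\infty$. By Jensen's inequality, the two sequences in parentheses have norms at most $\|O_\sigma w\|_q$ and $|d|_q$. Thus $|d|_q\le4\|O_\sigma w\|_q$.

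By convexity, the piecewise linear function with nodal values $u_i$ has $L^q$-distance at most $|d|_q$ from $R_\sigma w$. It differs pointwise from $\operatorname{Proj}w$ by at most $O_\sigma w$. ■

**Theorem 1.1** *Under (A1) and (A2), for every mesh and $1\le q\le\infty$,*

$$\|\bar u-\bar u_\sigma\|_q\le c\,\big(\sigma+\|O_\sigma\bar p\|_q\big).$$

*Proof:* Put $v=R_\sigma\bar w$ and $d=v-\bar u_\sigma$. Adding the variational inequalities for the projections $v$ and $\bar u_\sigma$ yields

$$\|d\|_2^2\le(\bar w-w_\sigma,d)=(K(v-\bar u),d)-(Kd,d).$$

By (1.5), $\|d\|_2\le c\|v-\bar u\|_1$. Lemma 1.1 gives $\|\bar u-\bar u_\sigma\|_1\le c\|O_\sigma\bar w\|_1$, and (1.5) then gives $\|\bar w-w_\sigma\|_\infty\le c\|O_\sigma\bar w\|_1$. Now apply Lemma 1.1 to $w_\sigma$:

$$\|\bar u-\bar u_\sigma\|_q\le\|\bar w-w_\sigma\|_q+5\|O_\sigma w_\sigma\|_q\le c\|\bar w-w_\sigma\|_\infty+5\|O_\sigma\bar w\|_q\le c\|O_\sigma\bar w\|_q.$$

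Finally, $O_\sigma\bar w\le c(\sigma+O_\sigma\bar p)$, since $b$ is Lipschitz and $\bar p$ is bounded. ■

**Remark:** *If $\bar p|_\Gamma\in W^{1,q}(\Gamma)$, then $\|O_\sigma\bar p\|_q\le\sigma\|\bar p\|_{W^{1,q}(\Gamma)}$. For $q=2$, Theorem 1.1 thus contains the planar boundary control estimates of Casas and Tröltzsch, 2003.*

## 2. Boundary control with measurable coefficients

### 2.1. Regularity of the adjoint state

**Boundary boxes.** Let $L$ be the length of $\Gamma$ and $r_k=2^{-k}L$ for $k\ge0$. Balls $B(x,r)$ are closed. In suitable coordinates centered at $x\in\Gamma$, the domain lies locally above a Lipschitz graph $\xi_2=\phi(\xi_1)$. For $r\le r_*$, where $r_*=r_{k_*}$ is sufficiently small and independent of $x$, put

$$D(x,r)=\{|\xi_1|<r,\ 0<\xi_2-\phi(\xi_1)<r\}.$$

Let $\Delta(x,r)\subset\Gamma$ be the bottom of this box. Let $H(x,r)$ be the space of functions in $H^1(D(x,r))$ that vanish on the other three sides. There is a power of two $\kappa\ge1$ such that

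$$\bar\Omega\cap B(x,r/\kappa)\subset D(x,r)\cup\Delta(x,r)\subset B(x,\kappa r).$$

We may assume $\kappa r_*\le L$.

**The conjugate elliptic measure.** The matrix $\tilde a=a/\det a$ is bounded and uniformly elliptic. Fix $x^*\in\Omega$, and let $G$ be the Green's function with

$$-\operatorname{div}(\tilde a\nabla G)=\delta_{x^*}\ \text{ in }\Omega,\qquad G=0\ \text{ on }\Gamma.$$

Its boundary flux $\omega=-\nu\cdot\tilde a\nabla G$ is a probability measure on $\Gamma$, namely the elliptic measure of $-\operatorname{div}(\tilde a^T\nabla\cdot)$ with pole $x^*$. We abbreviate $\omega(x,r)=\omega(B(x,r))$.

After decreasing $r_*$, the following known estimates hold uniformly for $x\in\Gamma$.

**(E1)** $0<\omega(x,2r)\le c\,\omega(x,r)$ for all $r>0$.

**(E2)** $c^{-1}\omega(x,r)\le\sup_{D(x,r)}G\le c\,\omega(x,r)$ for $r\le r_*$.

**(E3)** Let $r\le r_*$, and let $z\ge0$ solve $\operatorname{div}(\tilde a\nabla z)=0$ in $D(x,r)$. If $z$ is continuous on the closure and vanishes on $\Delta(x,r)$, then $z\le c\,(\sup z)\,G/\omega(x,r)$ in $D(x,r/2)$.

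These are the doubling property, the comparison of Green's function with elliptic measure, and the boundary Harnack principle. See Caffarelli, Fabes, Mortola and Salsa, 1981, and Kenig, 1994, Sect. 1.3. For nonsymmetric matrices, including the planar case, see Kenig et al., 2000, and David et al., 2023.

Let $x_I$ be the midpoint of an arc $I$. Since $\Gamma\cap B(x_I,c|I|)\subset I\subset B(x_I,|I|)$, (E1) shows that $\omega(I)$ and $\omega(x_I,|I|)$ are comparable.

For small $r$, the set $B(x,r)\setminus B(x,r/2)$ contains a ball of radius $r/8$ centered on $\Gamma$. By (E1), this ball carries a fixed fraction of $\omega(x,r)$. Iteration gives an $\alpha\in(0,1)$ with

$$\omega(x,t)\le c\,(t/r)^\alpha\,\omega(x,r),\qquad0<t\le r\le L.\tag{2.1}$$

**Lemma 2.1** *Let $0<t\le r\le r_*$. If $v\in H^1(D(x,r))$ satisfies $\int_{D(x,r)}a^T\nabla v\cdot\nabla\varphi=0$ for all $\varphi\in H(x,r)$, then*

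$$\|\nabla v\|_{L^2(D(x,t))}\le c\,\frac{\omega(x,t)}{\omega(x,r)}\,\|\nabla v\|_{L^2(D(x,r))}.$$

*Proof:* By (E1) we may assume $t\le r/8$. Put $E=\|\nabla v\|_{L^2(D(x,r))}$ and $\xi^\perp=(-\xi_2,\xi_1)$.

The field $a^T\nabla v$, extended by zero, is divergence free in the simply connected set $\{|\xi_1|<r,\ |\xi_2-\phi(\xi_1)|<r\}$. Hence there is an $H^1$-function $z$ on this set that vanishes below $\Delta(x,r)$ and satisfies $\nabla z=(a^T\nabla v)^\perp$ above it. The identity $a(a^T\xi)^\perp=(\det a)\,\xi^\perp$ gives $\tilde a\nabla z=(\nabla v)^\perp$. Therefore

$$\operatorname{div}(\tilde a\nabla z)=0\ \text{ in }D(x,r),\qquad z=0\ \text{ on }\Delta(x,r),$$

and $|\nabla z|$ is comparable to $|\nabla v|$. The local boundary estimates for weak solutions (Gilbarg and Trudinger, 2001, Sect. 8.10) and Friedrichs' inequality show that $z$ is continuous on the closure of $D(x,r/2)$, with $|z|\le cE$ there.

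In $D(x,r/2)$, write $z=z_1-z_2$, where $z_1$ and $z_2$ solve the same equation with boundary values $z^+$ and $z^-$. Then $0\le z_j\le cE$, so (E3) applies to both functions. Together with (E1) and (E2), this gives

$$\sup_{D(x,2t)}|z|\le cE\,\frac{\omega(x,t)}{\omega(x,r)}.$$

In two dimensions, Caccioppoli's inequality bounds $\|\nabla z\|_{L^2(D(x,t))}$ by a constant times this supremum. ■

For an arc $I$ and $k\ge0$, define

$$\gamma_k(I)=\frac{\omega(I)}{\omega(x_I,r_k)}\quad\text{if }r_k\ge|I|,\qquad\gamma_k(I)=0\quad\text{otherwise}.$$

We pass to inhomogeneous problems by comparison on dyadic scales, a method familiar from pointwise potential estimates (Duzaar and Mingione, 2011).

**Lemma 2.2** *Let $p$ satisfy (1.1), and put*

$$F(x,r)=r\,\|f\|_{L^2(\Omega\cap B(x,r))}+r^{1/2}\|g\|_{L^2(\Gamma\cap B(x,r))}.$$

*Then, for every arc $I$,*

$$\operatorname{osc}_Ip\le c\sum_{k\ge0}\gamma_k(I)\,F(x_I,r_k).$$

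*Proof:* Write $x=x_I$ and note that $B(x,r_0)\supset\bar\Omega$. We may assume that $p$ has mean zero. Testing (1.1) with $p$ and using (1.2) gives

$$\|\nabla p\|_{L^2(\Omega)}+\|p\|_{C(\bar\Omega)}\le cF(x,r_0).$$

This settles the case $|I|>r_*/(2\kappa)$, in which $\gamma_0(I)=\omega(I)\ge c$.

Otherwise, let $n\ge k_*$ be the largest index with $|I|\le r_n/(2\kappa)$. Then $I\subset\Delta(x,r_n/2)$, and $r_n$ is comparable to $|I|$. For $k_*\le k\le n$, put $D_k=D(x,r_k)$ and $F_k=F(x,\kappa r_k)$. Define $\zeta_k\in H(x,r_k)$ by

$$\int_{D_k}a^T\nabla\zeta_k\cdot\nabla\varphi=\int_{D_k}f\varphi+\int_{\Delta(x,r_k)}g\varphi\qquad\forall\varphi\in H(x,r_k).$$

Scale $D_k$ to unit size. The energy estimate and the truncation method of Stampacchia, 1965, yield

$$\|\nabla\zeta_k\|_{L^2(D_k)}+\|\zeta_k\|_{L^\infty(D_k)}\le cF_k.$$

The functions $v_k=p-\zeta_k$ satisfy the hypothesis of Lemma 2.1 in $D_k$. So do the differences $v_k-v_{k-1}=\zeta_{k-1}-\zeta_k$, whose gradients have norm at most $cF_{k-1}$ in $L^2(D_k)$. Applying that lemma to each term of $v_n=v_{k_*}+\sum_{k=k_*+1}^n(v_k-v_{k-1})$, we find

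$$\|\nabla v_n\|_{L^2(D_n)}\le c\,\omega(x,r_n)\Big(F(x,r_0)+\sum_{k=k_*+1}^n\frac{F_{k-1}}{\omega(x,r_k)}\Big).$$

After flattening the boundary and reflecting evenly, $v_n$ solves a homogeneous uniformly elliptic equation in a square. The interior maximum estimate and Poincaré's inequality give $\operatorname{osc}_Iv_n\le c\|\nabla v_n\|_{L^2(D_n)}$. Also, $\operatorname{osc}_I\zeta_n\le cF_n$. By (E1) it follows that

$$\operatorname{osc}_Ip\le c\,\omega(I)\Big(F(x,r_0)+\sum_{k=k_*}^n\frac{F(x,\kappa r_k)}{\omega(x,\kappa r_k)}\Big).$$

The numbers $\kappa r_k$ are distinct radii $r_j\ge|I|$, so this is the assertion. ■

### 2.2. Arbitrary meshes

**Lemma 2.3** *For every mesh, every $k\ge0$ and every finite Borel measure $\mu\ge0$ on $\mathbb R^2$,*

$$\sum_{I\in\mathcal T}\gamma_k(I)\,\mu(B(x_I,r_k))\le c\,\mu(\mathbb R^2),\qquad\sum_{I\in\mathcal T}\gamma_k(I)\,r_k\le c.$$

*Proof:* Fix $\xi\in\mathbb R^2$ and consider the arcs with $|I|\le r_k$ and $\xi\in B(x_I,r_k)$. Each of them satisfies $I\subset B(\xi,2r_k)\subset B(x_I,3r_k)$. By (E1),

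$$\gamma_k(I)\le c\,\omega(I)/\omega(B(\xi,2r_k)).$$

No point belongs to more than two arcs, so these weights have a bounded sum. Integration with respect to $\mu$ gives the first inequality. For the second, let $\mu$ be arc length, for which $\mu(B(x_I,r_k))\ge cr_k$. ■

We define the *intrinsic size* of an arc and of a mesh by

$$\rho(I)=|I|+\sum_{k\ge0}\gamma_k(I)\,r_k^{1+\theta},\qquad\rho=\max_{I\in\mathcal T}\rho(I).$$

The data enter only through $\Omega$, $a$ and the exponent $\theta\in\{0,\frac12\}$. From (2.1),

$$|I|\le\rho(I)\le c\,|I|^\alpha.\tag{2.2}$$

**Theorem 2.1** *Under (A1) and (A2), every mesh satisfies*

$$\|\bar u-\bar u_\sigma\|_1\le c\,\sigma\ell_\sigma,\qquad\|\bar u-\bar u_\sigma\|_2\le c\,(\sigma\ell_\sigma\,\rho)^{1/2}.$$

*If $y_\Omega$ and $y_\Gamma$ are bounded, then also $\|\bar u-\bar u_\sigma\|_\infty\le c\rho$.*

*Proof:* Since $\sigma\le\rho$, Theorem 1.1 reduces the claims to the same bounds for $O_\sigma\bar p$. Take $f,g$ from (1.3) with $u=\bar u$. Put $d\mu=f^2dx+g^2ds$ and $\mu_{I,k}=\mu(B(x_I,r_k))$. If $\theta=\frac12$, then $g=0$. So in both cases

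$$F(x_I,r_k)^2\le c\,r_k^{1+2\theta}\mu_{I,k}.\tag{2.3}$$

We also use that $\gamma_k(I)\ne0$ implies $|I|\le\min(\sigma,r_k)$, and that

$$\sum_{k\ge0}\min(\sigma,r_k)\,r_k^\theta\le c\,\sigma\ell_\sigma.$$

(i) By (2.3), $F(x_I,r_k)\le cr_k^\theta(r_k+\mu_{I,k})$. Lemmas 2.2 and 2.3 give

$$\|O_\sigma\bar p\|_1\le c\sum_k\min(\sigma,r_k)\,r_k^\theta\sum_I\gamma_k(I)(r_k+\mu_{I,k})\le c\,\sigma\ell_\sigma.$$

(ii) Lemma 2.2, (2.3) and the Cauchy–Schwarz inequality give

$$(\operatorname{osc}_I\bar p)^2\le c\Big(\sum_k\gamma_k(I)r_k^{1+\theta}\Big)\Big(\sum_k\gamma_k(I)r_k^\theta\mu_{I,k}\Big).$$

The first sum is at most $\rho$. By Lemma 2.3,

$$\|O_\sigma\bar p\|_2^2\le c\rho\sum_k\min(\sigma,r_k)\,r_k^\theta\sum_I\gamma_k(I)\mu_{I,k}\le c\,\rho\,\sigma\ell_\sigma.$$

(iii) For bounded targets, $f$ and $g$ are bounded by (1.2). Then $F(x,r_k)\le cr_k^{1+\theta}$, and Lemma 2.2 gives $\operatorname{osc}_I\bar p\le c\rho(I)$. ■

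By (1.4), the optimal states converge with order $\sigma\ell_\sigma$ in $L^2(\Omega)$ and $L^2(\Gamma)$ on every mesh.

### 2.3. Meshes adapted to the operator

It remains to make $\rho$ as small as $\sigma\ell_\sigma$ with few nodes. We use bisection with a threshold, in the manner of Birman and Solomjak, 1967.

**Theorem 2.2** *Assume (A1) and (A2). Start from any mesh of size $\sigma$, and bisect arcs $I$ as long as $\rho(I)>\sigma\ell_\sigma$. This procedure terminates and adds at most $c/\sigma$ nodes, where $c$ depends only on $\Omega$, $a$ and the pole $x^*$. On the resulting mesh, the optimal step function and the optimal piecewise linear control both satisfy*

$$\|\bar u-\bar u_\sigma\|_{L^2(\Gamma)}\le c\,\sigma\ell_\sigma.$$

*If $y_\Omega$ and $y_\Gamma$ are bounded, the same estimate holds in $L^\infty(\Gamma)$.*

*Proof:* By (2.2), only arcs of length at least $c\sigma^{1/\alpha}$ are bisected. Thus the procedure terminates. Let $\mathcal N$ be the set of arcs of the final mesh that were produced by bisection. They also have length at least $c\sigma^{1/\alpha}$.

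Let $I\in\mathcal N$ be a half of $I'$. By (E1), we have $\omega(I')\le c\,\omega(I)$, and $\omega(x_I,r_k)\le c\,\omega(x_{I'},r_k)$ for $r_k\ge|I'|$. Hence $\gamma_k(I')\le c\gamma_k(I)$ for all $k$, and

$$\sigma\ell_\sigma<\rho(I')\le c\rho(I).$$

Summing over $\mathcal N$ and using Lemma 2.3, we get

$$\sigma\ell_\sigma\,\#\mathcal N\le c\Big(L+\sum_{k:\ r_k\ge c\sigma^{1/\alpha}}r_k^\theta\sum_{I\in\mathcal N}\gamma_k(I)\,r_k\Big)\le c\,\ell_\sigma.$$

So $\#\mathcal N\le c/\sigma$. The final mesh has size at most $\sigma$ and intrinsic size at most $\sigma\ell_\sigma$. Since $\sigma\mapsto\sigma\ell_\sigma$ is increasing, Theorem 2.1 gives the error bounds. ■

Starting from a nearly equidistant mesh, we obtain the error $O(m^{-1}\log m)$ with $O(m)$ arcs. If $\beta=0$ and $\lambda_\Gamma=0$, the error is $O(m^{-1})$.

## 3. Sharpness of the estimates

All examples arise in the same way. Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, and let $a$ be symmetric. Suppose that $p\in H^1(\Omega)\cap C(\bar\Omega)$ satisfies (1.1) with $f=0$ and bounded $g$. Choose

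$$a_0=\lambda_\Omega=0,\quad\beta=b=\lambda=\lambda_\Gamma=1,\quad u_b=-u_a>\max|p|,\quad y_\Gamma=y(-p|_\Gamma)-p-g.\tag{3.1}$$

By (1.3), $p$ is the adjoint state of the control $-p|_\Gamma$. Hence $\bar u=-p|_\Gamma$ by (1.6). The state is continuous (Nittka, 2011, Thm. 3.14), so $y_\Gamma$ is bounded. If $g$ is smooth, then $y_\Gamma\in H^{1/2}(\Gamma)\cap C(\Gamma)$.

### 3.1. Equidistant meshes

We use the example of Meyers, 1963. Let $\Omega$ be the upper half of the unit disk and $0<\varepsilon<1$. In polar coordinates, put

$$a=e_r\otimes e_r+\varepsilon^2e_\vartheta\otimes e_\vartheta,\qquad p=r^\varepsilon\cos\vartheta.$$

Then (1.1) holds with $f=0$, with $g=\varepsilon\cos\vartheta$ on the half circle, and with $g=0$ on the diameter. On the diameter, $\bar u=-\operatorname{sign}(x_1)|x_1|^\varepsilon$.

In an equidistant mesh of small size $\sigma$, one arc contains $[0,\sigma/2]$ or $[-\sigma/2,0]$. By scaling, the $L^2$-distance of $\bar u$ from the affine functions on that segment is $c\sigma^{1/2+\varepsilon}$. Thus, on equidistant meshes, no $L^2$-order above $1/2$ holds for all coefficients in (A1).

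### 3.2. Necessity of the logarithm

**A boundary function.** The following construction, made for $N=2$ and $N=3$ at once, adapts a martingale of Kahane, 1969, in which the cells next to the boundary of a parent cell are left unchanged.

Write points as $(x,t)\in\mathbb R^{N-1}\times\mathbb R$, and put $Q=[0,1]^{N-1}$. Let $\Omega\subset\{t>0\}$ be a bounded convex $C^\infty$-domain whose boundary contains $[-1,2]^{N-1}\times\{0\}$.

The closed cells of generation $0$ are the intervals between consecutive integers if $N=2$. If $N=3$, they are the triangles obtained by cutting the squares of $\mathbb Z^2$ along parallel diagonals. For such a cell $T$, let $\psi_T$ be the hat function at its barycenter in the mesh scaled by $1/6$, normalized by $\max|\nabla\psi_T|=1$. Then $|\psi_T|\le1$, and

$$c_0=\inf_{v\text{ affine}}\frac1{|T|}\int_T|\psi_T-v|$$

is positive and independent of $T$.

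Fix a multiple $M$ of $6$ with $4/M\le c_0/2$. The cells of generation $n$ arise by scaling with $M^{-n}$. For them we put $\psi_T(x)=M^{-n}\psi_{M^nT}(M^nx)$. This function is affine on each child of $T$ and vanishes on every child that meets $\partial T$.

Let $0<\delta\le\frac12$ and $\langle X\rangle=(1+|X|^2)^{1/2}$. For each $n$, choose a set $\mathcal A_n$ of *active* cells of generation $n$ in $Q$. Define

$$U_0=0,\qquad X_n=\nabla U_n,\qquad U_{n+1}=U_n+\delta\sum_{T\in\mathcal A_n}\langle X_n|_T\rangle\,\psi_T.$$

Then $(1-\delta)\langle X_n\rangle\le\langle X_{n+1}\rangle\le(1+\delta)\langle X_n\rangle$. Hence $U_n$ converges uniformly to a continuous function $U$ supported in $Q$, and

$$|U-U_n|\le2\delta\langle X_n\rangle M^{-n},\qquad|U-U_{n+1}|\le\tfrac4M\,\delta\langle X_n\rangle M^{-n}.\tag{3.2}$$

By the choice of $M$,

$$\inf_{v\text{ affine}}\int_T|U-v|\ge\frac{c_0}2\,\delta M^{-n}\int_T\langle X_n\rangle\qquad\text{for }T\in\mathcal A_n.\tag{3.3}$$

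Next we extend $U$ by averaging and read off a coefficient matrix. This idea goes back to Beurling and Ahlfors, 1956, and Caffarelli, Fabes and Kenig, 1981.

**Lemma 3.1** *Let $\delta$ be sufficiently small. For every choice of the sets $\mathcal A_n$, there are a symmetric matrix $a$, smooth in $\Omega$, and functions $p\in H^1(\Omega)\cap C(\bar\Omega)$, $g\in C^\infty(\Gamma)$, such that (1.1) holds with $f=0$ and $p(\cdot,0)=U$ on $Q$. Moreover, $|a-\mathrm{Id}|\le c\delta$ with $c$ independent of $\delta$.*

*Proof:* (i) Let $T\ne T'$ be cells of generation $n$ with a common point. We claim that

$$\big|X_n|_T-X_n|_{T'}\big|\le4\delta\langle X_n|_T\rangle.\tag{3.4}$$

Let $T_j,T_j'$ be their ancestors of generation $j$. If $T_j\ne T'_j$ and $j<n$, the common point lies on the boundary of both. So the step from $U_j$ to $U_{j+1}$ changes nothing on $T_{j+1}$ and $T'_{j+1}$.

If $T_0\ne T_0'$, both gradients in (3.4) therefore vanish. Otherwise, let $k$ be the last index with $T_k=T'_k$, and put $Y=X_k|_{T_k}$. Both gradients are within $\delta\langle Y\rangle$ of $Y$, and $\langle Y\rangle\le2\langle X_n|_T\rangle$. This proves (3.4).

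(ii) Let $M^{-n-1}<t\le M^{-n}$. Let $T$ be a cell of generation $n$ containing $x$, and put $X=X_n|_T$. The ball $B(x,t/2)$ is covered by cells that meet $T$. By (3.2) and (3.4), on this ball $U$ differs by at most $c\delta\langle X\rangle t$ from an affine function with gradient $X$. For $t>1$, the same is true with $X=0$.

Take an even $\eta\in C_c^\infty(\{|x|<\frac12\})$ with integral one, and put

$$V(x,t)=t^{1-N}\int U(x')\,\eta\Big(\frac{x-x'}t\Big)\,dx'.$$

This average reproduces affine functions. Differentiating the kernel gives

$$|\nabla V-(X,0)|+t\,|D^2V|\le c\delta\langle X\rangle.\tag{3.5}$$

(iii) Define

$$p=t+V,\qquad W=\big(\partial_t(t\nabla_xV),\ 1-t\Delta_xV\big).$$

Then $\operatorname{div}W=0$. By (3.5), both $\nabla p$ and $W$ are within $c\delta\langle X\rangle$ of the vector $(X,1)$, whose length is $\langle X\rangle$. For small $\delta$ we can thus set $e=\nabla p/|\nabla p|$, $d=(W-\nabla p)/|\nabla p|$, and

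$$a=\mathrm{Id}+d\otimes e+e\otimes d-(d\cdot e)\,e\otimes e.$$

This matrix is smooth and symmetric, with $|a-\mathrm{Id}|\le c\delta$ and $a\nabla p=W$.

For $t\le1$ we have $\langle X\rangle\le(1+\delta)^n\le M^{n/4}\le t^{-1/4}$, so $p\in H^1(\Omega)$. Since $U$ is uniformly continuous, $p$ is continuous up to $t=0$, with values $U$ there.

(iv) Put $g=W\cdot\nu$ on $\Gamma\cap\{t>0\}$ and $g=-1$ on $\Gamma\cap\{t=0\}$. The function $V$ vanishes where $\operatorname{dist}(x,Q)>t/2$. Hence $g$ equals the last component of $\nu$ near $\Gamma\cap\{t=0\}$, and $g$ is smooth.

For smooth $\varphi$ and small $s>0$, the divergence theorem gives

$$\int_{\Omega\cap\{t>s\}}W\cdot\nabla\varphi=\int_{\Gamma\cap\{t>s\}}g\varphi-\int_{\Omega\cap\{t=s\}}(\varphi-sV\Delta_x\varphi)\,dx.$$

Here we integrated by parts twice in $x$, using that $V(\cdot,s)$ has compact support in the cross section. Letting $s\to0$ and using density, we obtain (1.1). ■

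**Theorem 3.1** *Let $N=2$. There are a smooth convex domain, a symmetric matrix $a$ arbitrarily close to $\mathrm{Id}$ in $L^\infty$, and data (3.1) with $y_\Gamma\in H^{1/2}(\Gamma)\cap C(\Gamma)$, with the following property. For some $c>0$ and infinitely many $m$,*

$$\|\bar u-v\|_{L^1(\Gamma)}\ge c\,\frac{\log m}{m}$$

*for every mesh with at most $m$ arcs and every function $v$, continuous or not, that is affine on each arc.*

*Proof:* Fix a small $\delta$. We choose the active cells in stages. Suppose that $\mathcal A_k$ has been chosen for $k<j$. Take $n\ge2j$ so large that

$$\tau:=\delta^2n/224\ge\max\{1,\|X_j\|_{L^\infty}\}.$$

For $j\le k<n$, activate the cells in $Q$ on which $|X_k|<\tau$. In generation $n$, activate all cells in $Q$. The next stage starts with $j=n+1$.

For $j\le k\le n$ we have $|X_k|\le2\tau$. Once a cell is inactive, its slope stays unchanged up to generation $n$. So the set $E=\{x\in Q:|X_n(x)|<\tau\}$ is covered by active cells in every generation $j\le k<n$.

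Let $\Phi(X)=\int_0^X\arctan s\,ds$. Then $0\le\Phi(X)\le2|X|$ and $\Phi''(X)=\langle X\rangle^{-2}$. On $T$, the derivative $\psi_T'$ has mean zero and mean square $1/3$. For $T\in\mathcal A_k$, Taylor's formula therefore gives

$$\int_T\big(\Phi(X_{k+1})-\Phi(X_k)\big)\ge\frac{\delta^2|T|}{6(1+\delta)^2}\ge\frac{\delta^2}{14}|T|.$$

Summing over the active cells and over $j\le k<n$, we get

$$\frac n2\cdot\frac{\delta^2}{14}\,|E|\le\int_Q\Phi(X_n)\le4\tau.$$

Thus $|E|\le\frac12$, and $|X_n|\ge\tau$ on at least $M^n/2$ cells of generation $n$.

Lemma 3.1 and (3.1) provide a problem with $\bar u=-U$ on $Q$. Put $m=M^n/4$. For any mesh with at most $m$ arcs, at least $M^n/4$ of the cells just found have no node in their interior. The function $v$ is affine on these cells, so (3.3) yields

$$\|\bar u-v\|_1\ge\frac{M^n}4\cdot\frac{c_0}2\,\delta M^{-2n}\tau\ge c\,\frac{\log m}m.$$

Every stage supplies one such $m$, with the same constant $c$. ■

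The factor $\ell_\sigma$ in Theorem 2.2 is therefore optimal in the general case, even if the mesh may depend on $\bar u$. The example satisfies all assumptions of Casas and Tröltzsch, 2003, Thm. 2.1, except the Lipschitz continuity of $a$ up to the boundary.

### 3.3. Domains in $\mathbb R^3$

**Theorem 3.2** *Let $N=3$. There are a smooth convex domain, a symmetric matrix $a$ arbitrarily close to $\mathrm{Id}$ in $L^\infty$, data (3.1) with continuous $y_\Gamma$, and $c,s>0$, such that*

$$\|\bar u-v\|_{L^1(\Gamma)}\ge c\,\sigma^{1-s},\qquad\sigma=\sqrt2\,M^{-n},$$

*for every $n$ and every $v$ that is affine on each triangle of generation $n$ in $Q\times\{0\}\subset\Gamma$.*

*Proof:* Activate all cells in $Q$ in every generation. For a unit vector $e\in\mathbb R^3$ and a cell $T$ of generation $0$,

$$\frac1{|T|}\int_T|e+\delta(\nabla\psi_T,0)|\ge\frac1{|T|}\int_Te\cdot\big(e+\delta(\nabla\psi_T,0)\big)=1.$$

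Equality would force $(\nabla\psi_T,0)$ to be parallel to $e$ almost everywhere. This is impossible, since $\nabla\psi_T$ takes two linearly independent values. By compactness, the left side is at least $M^s$ for some $s>0$, for all $e$ and both orientations of $T$. By scaling, the same bound holds in every generation.

Taking $e=(X_n,1)/\langle X_n\rangle$ on each cell, we find $\int_Q\langle X_{n+1}\rangle\ge M^s\int_Q\langle X_n\rangle$. Hence $\int_Q\langle X_n\rangle\ge M^{sn}$. The claim follows from (3.3), Lemma 3.1 and (3.1). ■

**The state equation.** All estimates above concern the discretization of the control alone. A fully discrete method must also approximate the state equation and the measure $\omega$. The proofs are unaffected if $\omega$ is replaced by a measure comparable to it up to fixed factors. We have not analyzed the cost of these two approximations.
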